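# The capacity of online multi-correctors in a granular universe

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many elementary correctors does an Artificial Intelligence (AI) system need? In a multi-corrector, a dispatcher distributes errors between clusters as they arrive, and one hyperplane separates each cluster from normal operation. We find the best possible performance of such a dispatcher. The data are $N$ normal and $M$ erroneous random elliptic granules in $\mathbb R^n$, with $\log N\ll n\ll N$ and largest semi-axis $d_1$. Assume that $\log(M/n)/[(1+d_1^2)\log(N/n)]$ tends to $\gamma\in(0,1)$. Although the errors are independent, clustering them increases the number of errors per corrector. The best online dispatcher gains exactly the factor $\int_0^1 2t(1-t\sqrt\gamma)^{-2}dt$. The best offline partition gains exactly the factor $u>1$ that solves $u-1-\log u=\gamma u$. The online factor is always smaller, and the ratio of the two is unbounded. The shape of the granules enters only through $d_1$.

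**Keywords:** blessing of dimensionality; correctors; dispatcher; granules; online clustering; stochastic separation

## 1. Introduction

### 1.1. AI Errors, Correctors, and the Dispatcher

Gorban, Grechuk, Mirkes, Stasenko and Tyukin [1] proposed to repair a legacy AI system by attaching a *multi-corrector* to it. This device consists of elementary correctors and a dispatcher. Each elementary corrector is responsible for a cluster of errors, which it separates from normal operation by a simple classifier. When a new error is detected, the dispatcher decides which corrector will learn it.

The data in [1] are modelled by *granules*, such as ellipsoids with decaying semi-axes. The stochastic separation theorems proved there show that one random granule can be separated from very many others. Thus, one corrector per error granule is enough. However, one hyperplane can serve many granules, and their number depends on how they are grouped. This leads to our question: *how few correctors can an online dispatcher achieve, and how much does it lose by being online?*

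### 1.2. Online and Offline Clustering

We take the error granules to be independent, so there is no hidden grouping to discover. Put $h^2=2(1+d_1^2)\log(N/n)/n$. To leading order, the numbers of correctors are as follows.

1. *Blind grouping*, which does not look at the errors, needs $Mh^2$.
2. The best *online* dispatcher, which never reassigns an error, needs $Mh^2/c_{\rm on}(\gamma)$.
3. The best *offline* partition needs $Mh^2/c_{\rm off}(\gamma)$.

Here $c_{\rm on}$ and $c_{\rm off}$ are the two factors in the abstract. The lower bounds allow arbitrary linear classifiers and unlimited computation. The optimal online dispatcher is explicit and never looks at the normal data.

### 1.3. Bibliographic Comments

- *Separation of one error.* Stochastic separation theorems were proved for points in [2], with optimal bounds in [3], and for granules in [1]. The recent paper [4] covers general log-concave distributions. These results concern one point or granule against the rest.
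- *Several errors per corrector.* Tyukin et al. [5] estimated the probability of separating a given tuple of points. Their estimate improves if the tuple is assumed to be positively correlated. For a given tuple of independent Gaussian points, the sharp size $n/(2\log(N/n))$ is the weak threshold of Donoho and Tanner [6]. This is the blind capacity $1/h^2$ for $d_1=0$. The capacity of a single hyperplane for randomly labelled ellipsoids was calculated by methods of statistical physics in [7]. We know of no earlier determination of $c_{\rm on}$ or $c_{\rm off}$.
- *The cost of online decisions.* The classical example is the factor 2 between greedy and optimal colouring of a random graph [8,9]. Sharp online thresholds are known for large-average submatrices [10,11] and for the binary perceptron [12].
- *Methods.* Lemma 1 uses $\varepsilon$-nets as in [13], and Lemma 2 adapts Gluskin's volume argument [14]. We also use Maurey's sampling argument [15]. The one-step inequality of Section 4.1 is of the type used for Gilbert's algorithm [16], and the update (7) is Greville's [17]. Strengthening a weak existence estimate by concentration goes back to Frieze [18]. Planted Gaussian mixtures were compared with pure noise in [19].

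### 1.4. The Structure of the Paper

Section 2 introduces the model and states the main theorems. Section 3 reduces separability of a cluster to the margin of its centres. Sections 4 and 5 treat online and offline clustering. Sections 6 and 7 summarise the results and discuss their limits. The classical inequalities (A1)–(A8) used in the proofs are stated in Appendix A.

## 2. Postclassical Granular Data

Fix a sequence $d_1\ge d_2\ge\dots\ge0$ with $\sum d_i^2<\infty$. A *random granule* is a set $x+E$, where $x$ is uniform in the unit ball $\mathbb B_n$ and
$$E=\Big\{\sum_{i=1}^n t_id_ie_i\ \Big|\ \sum_{i=1}^n t_i^2\le1\Big\}.$$
Here $(e_i)$ is a uniformly random orthonormal basis, independent of $x$. The granules may be larger than the unit ball. For $d_1=0$ they are points.

Consider $N$ *normal* granules with union $D$, and $M$ *errors* $x_t+E_t$, $t=1,\dots,M$. All these random granules are independent. As $n\to\infty$, assume that
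$$L:=\log\frac Nn\to\infty,\qquad \log N=o(n),\qquad \frac{\log(M/n)}{(1+d_1^2)L}\to\gamma\in(0,1).\tag{1}$$
The first two conditions describe the postclassical zone of [1] in which samples outnumber attributes. Put
$$R=\sqrt{1+d_1^2},\qquad b=R\sqrt{2L},\qquad h=b/\sqrt n .$$

We write "w.h.p." for "with probability tending to 1". An event is *exponentially unlikely* if its probability is at most $e^{-cn}$ for large $n$, where $c>0$ depends only on fixed parameters. A union of $e^{o(n)}$ such events is again exponentially unlikely. Note that $M,N=e^{o(n)}$.

**Definition 1.** A cluster of errors is *admissible* if a hyperplane strictly separates the union of its granules from $D$. A partition of the errors is admissible if all its clusters are.

**Definition 2.** An *online dispatcher* receives the errors one by one. It assigns each error irrevocably to an existing or a new cluster before it sees the next one. It knows the parameters of the model and may use random numbers.

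Define
$$F_a(r)=\int_0^r\frac{2t\,dt}{(1-at)^2},\qquad I(u)=u-1-\log u,$$
and
$$c_{\rm on}(\gamma)=F_{\sqrt\gamma}(1)=\frac2\gamma\left(\frac{\sqrt\gamma}{1-\sqrt\gamma}+\log(1-\sqrt\gamma)\right).\tag{2}$$
Let $c_{\rm off}(\gamma)$ be the solution $u>1$ of
$$I(u)=\gamma u.\tag{3}$$
It exists and is unique because $I(u)-\gamma u$ is convex, negative at $1$, and tends to infinity. Both factors are continuous in $\gamma$.

**Theorem 1 (online capacity).** *Assume (1) and let $\varepsilon>0$.*

*(a) There is an online dispatcher that uses only the centres of the errors and w.h.p. produces an admissible partition into at most $(1+\varepsilon)Mh^2/c_{\rm on}(\gamma)$ clusters.*

*(b) For every online dispatcher, the probability of producing an admissible partition into at most $(1-\varepsilon)Mh^2/c_{\rm on}(\gamma)$ clusters tends to zero. This remains true if the dispatcher knows $D$ and receives the errors in packets of $n$, assigning each packet before it sees the next.*

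**Theorem 2 (offline capacity).** *Assume (1). W.h.p., the least number of clusters in an admissible partition is $(1+o(1))Mh^2/c_{\rm off}(\gamma)$.*

The gap between the two factors comes from Jensen's inequality.

**Proposition 1.** *For all $\gamma\in(0,1)$ we have $1<c_{\rm on}(\gamma)<c_{\rm off}(\gamma)$. As $\gamma\to1$,*
$$\frac{c_{\rm off}(\gamma)}{c_{\rm on}(\gamma)}\sim\frac14\log\frac1{1-\gamma}.$$

**Proof.** Put $a=\sqrt\gamma$. Let $T$ have density $2t$ on $[0,1]$, and let $X=(1-aT)^{-2}$. Then
$$c_{\rm on}=\mathbb EX=\sum_{j\ge0}\frac{2(j+1)}{j+2}a^j>1,\qquad \mathbb E\log X=\sum_{j\ge1}\frac{4a^j}{j(j+2)}.$$
Comparison of coefficients gives $(1-\gamma)c_{\rm on}=1+\mathbb E\log X<1+\log c_{\rm on}$. Hence $I(c_{\rm on})<\gamma c_{\rm on}$, so $c_{\rm on}<c_{\rm off}$. As $\gamma\to1$, (2) gives $c_{\rm on}\sim4/(1-\gamma)$, and (3) gives $c_{\rm off}\sim|\log(1-\gamma)|/(1-\gamma)$. ∎

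**Table 1.** Errors per corrector, relative to blind grouping.

| $\gamma$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $c_{\rm on}$ | 1.65 | 2.45 | 4.75 | 11.9 | 34.5 | 390 |
| $c_{\rm off}$ | 1.70 | 2.62 | 5.36 | 14.8 | 48.9 | 764 |

Note that:

- If a fixed fraction of all granules are errors and $d_1>0$, then $\gamma=1/(1+d_1^2)$. For $d_1=1$, the blind, online and offline numbers of correctors are about $4$, $0.843$ and $0.747$ times $M\log(N/n)/n$.
- As $\gamma\to0$, we have $c_{\rm on}-1\sim\frac43\sqrt\gamma$ and $c_{\rm off}-1\sim\sqrt{2\gamma}$. The ratio $4/(3\sqrt2)$ is also the online approximation factor for large-average submatrices [10,11].

## 3. Stochastic Separation for Clusters of Granules

### 3.1. The Margin Criterion

The *margin* of a finite set is the distance from the origin to its convex hull. When positive, it equals $\max_{\|\theta\|=1}\min_x(\theta,x)$, where $x$ runs over the set.

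**Theorem 3.** *Assume (1) and let $\varepsilon\in(0,1)$.*

*(a) W.h.p., the centres of every admissible cluster have margin at least $(1-\varepsilon)h$.*

*(b) Let $U$ be a uniformly random orthogonal matrix, independent of the granules. Let a partition be computed from the points $U^{-1}x_t$ and independent random numbers. W.h.p., each of its clusters that has at most $n$ members, and whose centres have margin at least $(1+\varepsilon)h$, is admissible.*

The proof uses two lemmas. They show that $\operatorname{conv}D$ contains a ball of radius almost $h$, and that its volume radius is not much larger.

**Lemma 1.** *For every $\varepsilon\in(0,1)$, w.h.p. $(1-\varepsilon)h\,\mathbb B_n\subset\operatorname{conv}D\subset(R+\varepsilon)\mathbb B_n$.*

**Proof.** Every point $z$ of a granule $y+E$ satisfies
$$\|z\|^2\le R^2+2\Big(\sum_i d_i^2(y,e_i)^2\Big)^{1/2}.$$
Given $\eta>0$, fix $j$ with $d_{j+1}\le\eta$. The sum is at most $d_1^2\sum_{i\le j}(y,e_i)^2+\eta^2$. By (A2), it is exponentially unlikely to exceed $2\eta^2$. This proves the second inclusion.

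For the first inclusion, consider the tip $z=y+d_1e_1$ of a normal granule. Its distribution is rotation invariant, so its length and direction are independent. Also $\|z\|\to R$ in probability. For a unit vector $\theta$, the inequality $(\theta,z)>(1-\varepsilon)h$ holds whenever
$$\|z\|\ge(1-\varepsilon/2)R\quad\text{and}\quad \sqrt n\,(\theta,z/\|z\|)\ge(1-\varepsilon/2)\sqrt{2L}.$$
By (A2), this has probability greater than $p_0=e^{-(1-\varepsilon/2)L}$ for large $n$. Since $p_0N=ne^{\varepsilon L/2}\gg nL$, (A6) shows that w.h.p. each of the half-spaces $\{(\theta,z)>(1-\varepsilon)h\}$ contains a tip. The first inclusion follows. ∎

**Lemma 2.** *Fix $\delta>0$ and a realisation of the normal granules with $D\subset(R+o(1))\mathbb B_n$. Let $E^*$ be the convex hull of at most $n$ ellipsoids centred at the origin with semi-axes $d_i$. Then, uniformly in these ellipsoids, the body*
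$$K=\operatorname{conv}(D\cup-D)+E^*+\delta h\,\mathbb B_n$$
*satisfies $\operatorname{vol}K\le\big((1+\delta+o(1))h\big)^n\operatorname{vol}\mathbb B_n$.*

**Proof.** Fix $\eta>0$. Let $W$ be the set of $g\in\mathbb R^n$ such that:

- $\max_{z\in G}|(g,z)|\le(1+\eta)b$ for each normal granule $G$;
- $\max_{z\in E}|(g,z)|\le\eta b$ for each of the given ellipsoids $E$;
- $\|g\|\le(1+\eta)\sqrt n$.

Let $g$ be standard Gaussian. Each maximum is an $(R+o(1))$-Lipschitz function of $g$, with mean at most $1+(\sum d_i^2)^{1/2}=o(b)$. By (A3), for large $n$ each condition of the first kind fails with probability at most $e^{-(1+\eta)L}$. Each condition of the second kind fails with probability at most $e^{-\eta^2L/2}$.

All the conditions define symmetric convex sets. By (A4), the Gaussian measure of $W$ is at least
$$\tfrac12\big(1-e^{-(1+\eta)L}\big)^N\big(1-e^{-\eta^2L/2}\big)^n=e^{-o(n)},$$
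because $Ne^{-(1+\eta)L}=ne^{-\eta L}$. A centred ball has the largest Gaussian measure among sets of given volume. Hence, by (A1), $W$ has at least the volume of a ball of radius $(1-o(1))\sqrt n$.

For $g\in W$ and $z\in K$ we have $(g,z)\le\kappa b$, where $\kappa=1+2\eta+\delta(1+\eta)$. Thus the polar body of $K$ contains $W/(\kappa b)$. Now (A5) gives $\operatorname{vol}K\le((\kappa+o(1))h)^n\operatorname{vol}\mathbb B_n$. Let $\eta\to0$. ∎

**Proof of Theorem 3.** The convex hull of an admissible cluster is disjoint from $\operatorname{conv}D$. Hence (a) follows from Lemma 1.

For (b), condition on the normal granules, the ellipsoids $E_t$, the points $U^{-1}x_t$ and the partition. The matrix $U$ remains uniform. By Lemma 1, we may assume $D\subset(R+o(1))\mathbb B_n$. Take a cluster as in the statement, and let $C$ be the convex hull of its points $U^{-1}x_t$. Construct $K$ from its ellipsoids with $\delta=\varepsilon/2$.

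Put $j=\lceil(\delta h)^{-2}\rceil=o(n)$. Every $z\in C$ is the mean of a distribution on the points of the cluster. The average of $j$ independent samples from this distribution has mean squared distance at most $1/j$ from $z$. Therefore, the averages of $j$ points form a $\delta h$-net in $C$. It has at most $\binom{n+j}{j}=e^{o(n)}$ elements.

If the cluster is not admissible, then $UC+E^*$ meets $\operatorname{conv}D$. Hence $Uz_0\in K$ for some point $z_0$ of the net. We have $\|z_0\|\ge(1+\varepsilon)h$, and $K$ is convex and contains the origin. Consequently,
$$\mathbf P(Uz_0\in K)\le\frac{\operatorname{vol}K}{\operatorname{vol}(\|z_0\|\mathbb B_n)}\le\left(\frac{1+\varepsilon/2+o(1)}{1+\varepsilon}\right)^n.$$
Sum over the net and over at most $M$ clusters. ∎

### 3.2. Reduction to Gaussian Vectors

Put $v_t=\xi_tU^{-1}x_t/\|x_t\|$, where the $\xi_t\ge0$ are independent and $\xi_t^2\sim\chi^2_n$. The $v_t$ are independent standard Gaussian vectors, and a dispatcher can compute them online. W.h.p., $\xi_t/\|x_t\|=(1+o(1))\sqrt n$ for all $t$ simultaneously. By the max–min formula, the passage from $x_t$ to $v_t$ multiplies all margins by $(1+o(1))\sqrt n$.

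From now on, margins refer to the vectors $v_t$. We shall use only the relations
$$b\to\infty,\qquad h=b/\sqrt n\to0,\qquad\log(M/n)=(\gamma+o(1))b^2/2.\tag{4}$$
If $b$ is multiplied by a constant close to 1, then (4) holds with a nearby value of $\gamma$. By Theorem 3 and the continuity of $c_{\rm on}$ and $c_{\rm off}$, it therefore suffices to prove:

- the lower bounds for partitions in which all margins are at least $b$;
- the upper bounds for partitions in which all clusters have size at most $n$ and margin at least $(1-o(1))b$.

If $u>0$ is fixed and $k\sim u/h^2$, then $k\to\infty$, $k=o(n)$, and (4) gives
$$\log\binom Mk\le k\log\frac{eM}k=(\gamma u+o(1))\frac n2 .\tag{5}$$

### 3.3. Blind Clusters and Small Clusters

For fixed $u\ge1$, a *$u$-block* of size $k$ is a tuple $\mu+z_1,\dots,\mu+z_k$. Here the $z_i$ are standard Gaussian, $\mu$ is centred Gaussian with covariance $\frac{u-1}k\,\mathrm{Id}$, and all these vectors are independent. The sum $\sigma$ of the block has covariance $ku\,\mathrm{Id}$. It is independent of the differences of the members, and the joint distribution of these differences does not depend on $u$.

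**Lemma 3.** *Let $k=o(n)$ and $\eta>0$. It is exponentially unlikely that the margin of a $u$-block differs from $\sqrt{un/k}$ by more than $\eta\sqrt{un/k}$.*

**Proof.** The margin is at most $\|\sigma\|/k$. Let $\Pi$ be the orthogonal projector onto the complement of the span of the differences. It maps the whole convex hull to the point $\Pi\sigma/k$, so the margin is at least $\|\Pi\sigma\|/k$. The squares of these two bounds are distributed as $\frac uk\chi^2_n$ and $\frac uk\chi^2_{n-k+1}$. Apply (A1). ∎

For $u=1$, this gives the blind capacity $1/h^2$. The next lemma takes care of exceptional errors, however they are selected.

**Lemma 4.** *Let $k_0=\lfloor1/(16h^2)\rfloor$. W.h.p., every set of at most $k_0$ vectors $v_t$ has margin at least $b$. In particular, any $o(M)$ errors can be placed, in their order of arrival, in $o(Mh^2)$ clusters of margin at least $b$.*

**Proof.** By (A7), a given $k_0$-tuple has smallest singular value at least $\sqrt n/4$, except with probability $e^{-n/8}$. By (5), there are at most $e^{n/32}$ sets of $k_0$ errors for large $n$. The coefficient vector of a convex combination has length at least $k_0^{-1/2}$. Thus, w.h.p. all these margins are at least $\sqrt n/(4\sqrt{k_0})\ge b$. ∎

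## 4. Online Multi-Correctors

### 4.1. A Bound for All Dispatchers

We attach to every cluster a bounded potential and show that almost every error increases the total potential by about $h^2$ or more.

**Proof of Theorem 1(b).** Fix $a\in(\sqrt\gamma,1)$ and $\eta\in(0,1/2)$. Stop the dispatcher if it creates more than $Mh^2$ clusters or a cluster of margin less than $b$. In either case it cannot succeed, because $c_{\rm on}>1$ and margins do not increase when clusters grow.

For a cluster, let $w$ be the shortest vector such that $(w,v)\ge b$ for all its members $v$. Put $r=\|w\|$. Then $r$ is $b$ divided by the margin, so $r\le1$. For an empty cluster, $w=0$. The potential of the cluster is $F_a(r)$.

Call an error $v$ *ordinary* if $(w,v)\le ab\|w\|$ for all the clusters as they were before its packet arrived. The error is independent of these clusters. By (4), the probability that it is not ordinary is at most
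$$Mh^2e^{-a^2b^2/2}=o(1).$$
By Markov's inequality, w.h.p. all but $o(M)$ errors are ordinary.

Since $2/h^2=o(n)$, there are $e^{o(n)}$ sets of at most $2/h^2$ errors that lie within one packet. By (A1), w.h.p. every such set, of size $j$ and with sum $\sigma$, satisfies
$$\|\sigma\|^2\le(1+\eta)jn.\tag{6}$$
For $j=\lfloor2/h^2\rfloor$, this implies $\|\sigma/j\|<b$. Therefore, no cluster receives that many errors from one packet.

Suppose that a cluster receives $j\ge1$ ordinary errors from a packet, with sum $\sigma$, and possibly some other errors. Let $w,r$ change to $w',r'$. Then $(w'-w,\sigma)\ge jb(1-ar)$. Moreover, $w'$ lies in the convex set whose shortest vector is $w$, so $(w'-w,w)\ge0$. By the Cauchy–Schwarz inequality and (6),
$$r'^2-r^2\ge\|w'-w\|^2\ge\frac{jh^2(1-ar)^2}{1+\eta}.$$
It follows that
$$F_a(r')-F_a(r)\ge\frac{r'^2-r^2}{(1-ar)^2}\ge\frac{jh^2}{1+\eta}.$$
Potentials never decrease. Thus, if the dispatcher finishes with $m$ clusters, then
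$$mF_a(1)\ge(1-o(1))\frac{Mh^2}{1+\eta}.$$
Let $\eta\to0$ and $a\to\sqrt\gamma$. ∎

### 4.2. An Optimal Dispatcher

To attain this bound, almost every error must find a cluster on whose direction it has projection close to $b\sqrt\gamma$. This is easy if the directions are independent, but clusters become dependent when they compete for the same errors. Our dispatcher keeps them exactly independent by occasionally replacing a real error with a dummy one.

Normalise the vectors $v_t$ to length $\sqrt n$. They are now uniform on the sphere $\mathbb S$ of this radius, and w.h.p. all margins change by a factor $1+o(1)$. Fix $a\in(0,\sqrt\gamma)$ and $\eta\in(0,1/2)$. For a unit vector $\theta$, consider the slab
$$\Sigma(\theta)=\{v\in\mathbb S\mid ab\le(\theta,v)\le b\}.$$
Let $\rho$ be its probability under the uniform distribution. Put
$$p=\lceil b/\rho\rceil,\qquad k=\lfloor(1-2\eta)F_a(1)/h^2\rfloor .$$
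By (A2), $\rho\ge e^{-(a^2+o(1))b^2/2}$. Hence $p=o(Mh^2)$.

**Algorithm 1 (online dispatcher).** Keep $p$ open lists of vectors. Each list has a vector $w$ and a direction $\theta$. For an empty list, $w=0$ and $\theta$ is a fresh uniformly random unit vector. Otherwise $\theta=w/\|w\|$. When $v_t$ arrives:

1. Define the probability density $f(v)=\#\{j\mid v\in\Sigma(\theta_j)\}/(p\rho)$ with respect to the uniform distribution on $\mathbb S$.
2. With probability $\min\{1,f(v_t)\}$, put $v=v_t$. Otherwise, send $v_t$ to the *overflow* and draw a dummy vector $v$ from the density proportional to $(f-1)_+$.
3. Choose $J$ uniformly among the indices $j$ with $v\in\Sigma(\theta_j)$.
4. Let $v^\perp$ be the component of $v$ orthogonal to the span of list $J$. Append $v$ to this list and replace its vector $w$ by
$$w'=w+\frac{b-(w,v)}{\|v^\perp\|^2}\,v^\perp .\tag{7}$$
5. If the list now has $k$ vectors, close it and open an empty list in its place.

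The real errors in each list form a cluster. The overflow is cut into consecutive clusters of size $k_0$, as in Lemma 4.

By induction, $w$ lies in the span of its list, and $(w,v)=b$ for every $v$ in the list. Hence the margin of the list is at least $b/\|w\|$.

**Proof of Theorem 1(a).** *Independence.* We have $\int(1-f)_+=\int(f-1)_+$. Therefore, given the past, the vector $v$ has density $\min\{1,f\}+(f-1)_+=f$. The pair $(J,v)$ then has density $\mathbf 1_{\Sigma(\theta_j)}(v)/(p\rho)$ at $(j,v)$. In other words, $J$ is uniform and independent of the past, and $v$ is uniform in $\Sigma(\theta_J)$.

Thus, given the sequence of indices $J$, the $p$ lists evolve independently, each by a rotation invariant rule. At every time, $\theta_1,\dots,\theta_p$ are independent and uniformly distributed.

*Overflow.* For fixed $v\in\mathbb S$, the number of slabs containing $v$ is binomial with parameters $p$ and $\rho$. The probability of overflow at a given step is therefore
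$$\frac12\,\mathbb E\int|f-1|\le\frac1{2\sqrt{p\rho}}\le\frac1{2\sqrt b}=o(1).$$
W.h.p. the overflow contains $o(M)$ errors, and Lemma 4 applies to it.

*Margins.* Given $(\theta_J,v)$, the component of $v$ orthogonal to $\theta_J$ is uniform on a sphere. The span of a non-empty list contains $\theta_J$ and has dimension at most $k=o(n)$. Also $(\theta_J,v)^2\le b^2=o(n)$. By (A2), w.h.p. $\|v^\perp\|^2\ge(1-\eta)n$ at all $M$ steps.

Put $r=\|w\|$ and $r'=\|w'\|$. If $r\le1$, then $abr\le(w,v)\le b$, and (7) gives
$$0\le r'^2-r^2\le\frac{h^2(1-ar)^2}{1-\eta}.$$
In particular, $r'-r=O(h)$. Hence, uniformly in $r\le1$,
$$F_a(r')-F_a(r)\le\frac{r'^2-r^2}{(1-ar')^2}\le(1+o(1))\frac{h^2}{1-\eta}.$$
For large $n$, the sum of $k$ such increments is less than $F_a(1)$. By induction, $r\le1$ throughout the life of a list. All lists therefore have margin at least $b$.

*Counting.* There are at most $M/k$ closed lists, $p$ open lists and $o(Mh^2)$ overflow clusters. All have size $o(n)$. Their total number is at most
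$$(1+o(1))\frac{Mh^2}{(1-2\eta)F_a(1)}.$$
Take $\eta$ small and $a$ close to $\sqrt\gamma$. ∎

## 5. Offline Multi-Correctors

The lower bound in Theorem 2 is a count of subsets. For the upper bound, almost all errors must be packed into clusters of almost the largest possible size. We plant such a partition, and then show that the planted sample can be moved onto an independent Gaussian sample at small cost.

Put $u=c_{\rm off}(\gamma)$, $k=\lfloor u/h^2\rfloor$ and $m=\lfloor M/k\rfloor$. Let $Q_j$ be the distribution of $jk$ independent standard Gaussian vectors. To define $P_j$, split $jk$ indices uniformly at random into $j$ sets of size $k$, and fill these sets with independent $u$-blocks. Write $\mathrm{KL}$ for relative entropy.

**Lemma 5.** $\mathrm{KL}(P_m\|Q_m)=o(mn)$.

**Proof.** For a set $S$ of indices, put $\sigma_S=\sum_{t\in S}v_t$. Let $\lambda=1-1/u$. By the description in Section 3.3, the density of a $u$-block on $S$ with respect to the standard Gaussian distribution is
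$$\Lambda_S=u^{-n/2}\exp\big(\lambda\|\sigma_S\|^2/(2k)\big).$$
Its relative entropy is $nI(u)/2$.

*Step 1: adding one block.* Consider the operation that takes $(j-1)k$ vectors and inserts a new $u$-block at $k$ uniformly random positions. It maps $P_{j-1}$ to $P_j$. It maps $Q_{j-1}$ to the distribution with density
$$Z_j=\binom{jk}{k}^{-1}\sum_{|S|=k}\Lambda_S$$
with respect to $Q_j$. Applying the same random operation to two distributions does not increase their relative entropy. Therefore,
$$\mathrm{KL}(P_j\|Q_j)=\mathrm{KL}(P_j\|Z_jQ_j)+\mathbb E_{P_j}\log Z_j\le\mathrm{KL}(P_{j-1}\|Q_{j-1})+\mathbb E_{P_j}\log Z_j .$$

Put $j_0=\lceil m/b\rceil$. By convexity of relative entropy, $\mathrm{KL}(P_{j_0}\|Q_{j_0})\le j_0nI(u)/2=o(mn)$. It remains to prove that
$$\mathbb E_{P_j}\log Z_j\le o(n)\quad\text{uniformly for }j_0\le j\le m.\tag{8}$$
In this range, (3) and (4) give
$$k\log j=(\gamma u+o(1))\frac n2=(I(u)+o(1))\frac n2.\tag{9}$$

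*Step 2: one term of $Z_j$.* Condition on the planted partition. If a set $A$ meets the blocks in $k_1,k_2,\dots$ indices, then $\sigma_A$ is centred Gaussian with covariance $V_A\,\mathrm{Id}$, where
$$V_A=|A|+\frac{u-1}k\sum_ik_i^2 .$$
Fix a small $\eta>0$ and put $\ell=\lfloor1/\eta\rfloor$. Let $\mathcal G$ be the event that $\|\sigma_A\|^2\le(1+\eta)nV_A$ for every set $A$ contained in a union of $\ell$ blocks. There are at most $j^\ell2^{k\ell}=e^{o(n)}$ such sets. By (A1), the complement of $\mathcal G$ is exponentially unlikely.

Let $|S|=k$. Split $S$ into $A$ and $B$, where $A$ is the union of those intersections of $S$ with blocks that have more than $\eta k$ elements. Then $A$ meets at most $\ell$ blocks. No block meets both $A$ and $B$, so $\sigma_A$ and $\sigma_B$ are independent. With
$$q=|A|/k,\qquad y=1+(u-1)q,\qquad\beta=(1-q)\big(1+(u-1)\eta\big),$$
we have $V_A\le kqy$ and $V_B\le k\beta$. Also $u(1-\lambda\beta)=y+O(\eta)$, uniformly in $q$. In particular, $\lambda\beta<1$ for small $\eta$.

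Keep from $\mathcal G$ only the bound on $\|\sigma_A\|$, and integrate over the Gaussian vector $\sigma_B$. This gives
$$\mathbb E[\Lambda_S\mathbf 1_{\mathcal G}]\le\big(u(1-\lambda\beta)\big)^{-n/2}\exp\frac{\lambda(1+\eta)nqy}{2(1-\lambda\beta)}=\exp\Big(\frac n2\big(I(y)+O(\eta)\big)\Big).$$
Since $I$ is convex and $I(1)=0$, we have $I(y)\le qI(u)$. Hence
$$\mathbb E[\Lambda_S\mathbf 1_{\mathcal G}]\le\exp\Big(\frac n2\,qI(u)+O(\eta)n\Big).\tag{10}$$

*Step 3: summation.* If $|A|=qk$, then $S$ has at least $qk$ elements in the union of some $\ell$ blocks. By (9), the fraction of such sets $S$ is at most
$$j^\ell\,2^k(\ell/j)^{qk}=\exp\Big(-\frac n2\,qI(u)+o(n)\Big).$$
This cancels the main term of (10). Summing over the $k+1$ values of $q$, we obtain $\mathbb E[Z_j\mathbf 1_{\mathcal G}]\le e^{O(\eta)n+o(n)}$. By Jensen's inequality,
$$\mathbb E[\mathbf 1_{\mathcal G}\log Z_j]\le\log\big(1+\mathbb E[Z_j\mathbf 1_{\mathcal G}]\big)\le O(\eta)n+o(n).$$

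Outside $\mathcal G$, use the bound $\log Z_j\le\frac12\sum_t\|v_t\|^2$. Its right-hand side has second moment $O(M^2n^2)=e^{o(n)}$. By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $o(1)$ to $\mathbb E\log Z_j$. Letting $\eta\to0$ proves (8). ∎

**Proof of Theorem 2.** *Lower bound.* Fix $u'>u$ and put $k'=\lceil u'/h^2\rceil$. If a cluster of margin at least $b$ contains a set $S$ of $k'$ errors, then $\|\sigma_S\|^2/k'\ge k'b^2\ge u'n$. By (A1) and (5), the probability that such a set exists is at most
$$\exp\Big(\frac n2\big(\gamma u'-I(u')+o(1)\big)\Big)\to0.$$
Hence w.h.p. at least $M/k'$ clusters are needed. Let $u'\to u$.

*Upper bound.* By Lemma 5 and (A8), the first $mk$ vectors $v_t$ can be coupled with a sample $(v'_t)$ from $P_m$ so that
$$\mathbb E\sum_t\|v_t-v_t'\|^2=o(mn)=o(Mb^2).$$
By Markov's inequality, there is a sequence $\varepsilon_n\to0$ such that w.h.p. $\|v_t-v'_t\|\le\varepsilon_nb$ for all but $o(M)$ indices.

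Draw the planted partition from its conditional distribution given $(v'_t)$. By Lemma 3, w.h.p. all its $m$ blocks have margin $(1+o(1))b$ in the sample $(v'_t)$. Remove the exceptional indices from the blocks. What remains of each block has margin at least $(1-o(1))b$ in the sample $(v_t)$.

Apply Lemma 4 to the removed errors and the last $M-mk<k$ errors. Thus, w.h.p. the vectors $v_t$ have a partition into at most
$$m+o(Mh^2)=(1+o(1))Mh^2/u$$
clusters of size at most $n$ and margin at least $(1-o(1))b$. The first such partition in a fixed order is a function of the $v_t$ alone. The reduction of Section 3.2 applies to it and completes the proof. ∎

## 6. Conclusions

We found the leading term of the number of elementary correctors for random elliptic granules, for both online and offline clustering. Two mechanisms determine the answer.

First, the normal data act as a ball of radius $h$. This makes quantitative the advice of [1] to count granules rather than points: $N$ granules act like $N'$ random points, where $N'/n=(N/n)^{1+d_1^2}$. The other semi-axes do not affect the leading term, provided that they are square-summable.

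Second, chance correlations between many independent errors are strong enough to be useful. An online dispatcher gains the factor $c_{\rm on}(\gamma)$ from them. It cannot do better by knowing the normal data, by retraining its linear classifiers, or by waiting for $n$ errors at a time. Free regrouping of all errors raises the factor to $c_{\rm off}(\gamma)$.

## 7. Discussion

Theorems 1 and 2 provide a null model for experiments. Clustering can reduce the number of correctors several times even when the error granules are independent. Such a reduction on the recorded errors is therefore not, by itself, evidence of a further level of structure in the data.

The results are asymptotic, and Table 1 contains limiting values. We assumed uniformly distributed centres and one hyperplane per corrector. Each cluster is separated from normal operation, but not necessarily from the other clusters of errors. The dispatcher is explicit, while the final hyperplanes are obtained by separating convex hulls. The cases $\gamma\ge1$ and $\log N\asymp n$ are not covered.

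The proof of Theorem 2 gives no efficient algorithm. We do not know whether an algorithm that sees all the errors, and runs in time polynomial in $M$ and $n$, can exceed $c_{\rm on}(\gamma)$.

## Appendix A. Classical Inequalities

For (A1)–(A3) and (A5), see, for example, [20].

**(A1)** $\mathbf P(\chi_n^2\ge un)\le e^{-nI(u)/2}$ for $u>1$, and $\mathbf P(\chi_n^2\le un)\le e^{-nI(u)/2}$ for $0<u<1$.

**(A2)** Let $v$ be uniform on the sphere of radius $\sqrt n$, and let $\|\theta\|=1$. The density of $(\theta,v)$ is $c_n(1-s^2/n)^{(n-3)/2}$, where $c_n\to(2\pi)^{-1/2}$. Hence, if $s\to\infty$ and $s^2=o(n)$,
$$\mathbf P\big(s\le(\theta,v)\le s+1\big)=e^{-(1+o(1))s^2/2}.$$
For fixed $\eta>0$, the projection of $v$ on a given subspace of dimension $o(n)$ is exponentially unlikely to have squared length above $\eta n$.

**(A3)** If $\varphi$ is $C$-Lipschitz and $g$ is standard Gaussian, then $\mathbf P(\varphi(g)\ge\mathbb E\varphi(g)+t)\le e^{-t^2/(2C^2)}$ for $t>0$.

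**(A4)** (Gaussian correlation inequality [21].) The standard Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

**(A5)** (Blaschke–Santaló inequality.) A symmetric convex body $K$ and its polar $K^\circ$ satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(\operatorname{vol}\mathbb B_n)^2$.

**(A6)** ([22].) Take $N>n$ independent points with a common distribution in $\mathbb R^n$, and let $p_0N\ge8$. The probability that some half-space of measure greater than $p_0$ contains none of them is at most $2\,(2eN/(n+1))^{n+1}\,2^{-p_0N/2}$.

**(A7)** ([23].) For $k\le n$ and $t>0$, the smallest singular value of an $n\times k$ standard Gaussian matrix is less than $\sqrt n-\sqrt k-t$ with probability at most $e^{-t^2/2}$.

**(A8)** (Talagrand's transport inequality [24].) If $Q$ is a standard Gaussian distribution in any dimension, then for every $P$ there is a coupling of $X\sim Q$ and $X'\sim P$ with $\mathbb E\|X-X'\|^2\le2\,\mathrm{KL}(P\|Q)$.
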